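# A Near-Optimal Construction of Small Action Sets for the Real-Valued Combinatorial Pure Exploration of Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to build the small action set that enumerative algorithms for real-valued combinatorial pure exploration (R-CPE-MAB) take as input. We are given a prior on the mean rewards of $d$ arms and a linear optimization oracle for an arbitrary feasible set. The benchmark is the smallest expected loss attainable with $K$ actions. The natural method, which solves scenarios drawn from the prior, can need exponentially many scenarios even for $K=2$.

We propose the CombShrink algorithm, which first shrinks each scenario toward the prior mean. For every Gaussian prior and every feasible set, in any dimension, it comes within a factor $1+\varepsilon$ of the benchmark, up to an arbitrarily small additive term, using $K^{(1+1/\varepsilon)^2+o(1)}$ oracle calls. This exponent is exactly optimal among non-adaptive methods, and adaptivity can lower it by at most one. For uniform priors on intervals, the optimal number of calls is $K^{\Theta(\log d)}$. Quasi-polynomially many calls suffice for every log-concave prior.

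## 1 Introduction

In pure exploration of a stochastic multi-armed bandit, a player samples arms with unknown means in order to make one good decision. In the combinatorial version (Chen et al., 2014), the decision is a solution of

$$\text{maximize}_{\pi}\ \ \mu^\top\pi\qquad\text{subject to}\ \ \pi\in\mathcal F\subset\mathbb R^d,$$

where $\mu$ is the vector of means. Real-valued feasible sets $\mathcal F$ cover the knapsack and optimal transport problems.

Algorithms such as CombGapE (Nakamura and Sugiyama, 2023a) and RAGE (Fiez et al., 2019) enumerate their actions, whereas $\mathcal F$ is usually exponentially large. Nakamura and Sugiyama (2023a, Section 5 and Appendix A) bridge this gap with prior knowledge. They draw reward vectors, which we call *scenarios*, uniformly from known intervals. They then solve each scenario and use the solutions as the action set $\mathcal A$. No number of arm pulls can recover the reward lost in this step, and the step has no guarantee. We ask the following question.

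> If some set of $K$ actions is adequate under the prior, how many scenarios must be solved to find an action set that is nearly as good, and how should they be chosen?

In this paper, we determine the exponent of this number for Gaussian priors and its order for uniform priors. For Gaussian priors, the optimal non-adaptive method changes one line of the existing one.

Section 2 defines the problem. Section 3 shows why sampling from the prior fails and derives a new strategy. Section 4 gives the algorithm with upper and lower bounds, and Section 5 concludes. All proofs are in the appendices.

**Related Works and the Location of this Work**

**Combinatorial Pure Exploration.** Katz-Samuels et al. (2020) and Nakamura and Sugiyama (2023b) handle large feasible sets by calling an oracle during exploration, and they bound the number of arm pulls. We study the step before the first pull.

**Solution Portfolios.** Choosing $K$ solutions before a random objective is revealed is known as $K$-adaptability. Buchheim and Pruente (2019) show that it is NP-hard for finitely supported priors, even when the deterministic problem is trivial. Drygala et al. (2024) approximate the expected value of the best portfolio within a constant factor for matroids with independent binary rewards.

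**Quantization and Clustering.** Our loss is a quantization error for a Bregman divergence (Banerjee et al., 2005). Random codebooks of reduced variance are classical for squared error (Cover and Thomas, 2006). Guessing the centroid of an unknown cluster by sampling goes back to Inaba et al. (1994), and Ackermann et al. (2010) extend it to divergences comparable to a squared distance.

**Contribution of this Work**

Table 1 summarizes the results. The upper bounds assume only compactness of $\mathcal F$, and the Gaussian bound does not depend on $d$. Thus, under a Gaussian prior, whenever an adequate action set of polynomial size exists, a comparable one can be found in oracle-polynomial time. For uniform priors this is impossible.

*Table 1: Oracle calls needed to compete with the best $K$ actions, for fixed accuracy parameters.*

| Prior | Queries | Sufficient | Necessary |
|---|---|---|---|
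| Gaussian | non-adaptive | $K^{(1+1/\varepsilon)^2+o(1)}$ | $K^{(1+1/\varepsilon)^2-o(1)}$ |
| Gaussian | adaptive | $K^{(1+1/\varepsilon)^2+o(1)}$ | $K^{(1+1/\varepsilon)^2-1-o(1)}$ |
| Uniform on intervals | either | $K^{O(\log d)}$ | $K^{\Omega(\log d)}$ |
| Worst log-concave | either | $\exp(\mathrm{polylog}(dK))$ | $K^{\Omega(\log d)}$ |

## 2 Problem Formulation

Let $\mathcal F\subset\mathbb R^d$ be nonempty and compact. An *oracle* is a measurable map with $\mathrm{Oracle}(\nu)\in\arg\max_{\pi\in\mathcal F}\nu^\top\pi$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B$ for the closed unit ball, and $G$ for a standard Gaussian vector. The letter $C$ denotes universal constants.

The prior is $\mu=\bar\mu+\Gamma\xi$, where $\Gamma\in\mathbb R^{d\times n}$, $n\le d$, and $\mathbb E\xi=0$. We call $\xi$ *sub-Gaussian* if $\mathbb Ee^{w^\top\xi}\le e^{\|w\|^2/2}$ for all $w$. We consider four classes, the first three of which are sub-Gaussian.

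- **(P1)** $\xi=\rho G+W$ is sub-Gaussian, with $\rho>0$ and $W$ independent of $G$. Gaussian priors have $\rho=1$ and $W=0$.
- **(P2)** $\xi$ is uniform on $[-1,1]^n$.
- **(P3)** The coordinates $\xi_s\in[-1,1]$ are independent, with $\mathbb E|\xi_s|\ge b>0$.
- **(P4)** $\xi$ is log-concave with identity covariance. Every log-concave prior has this form.

For $x\in\mathbb R^n$, define

$$v_\pi(x)=(\bar\mu+\Gamma x)^\top\pi,\qquad f(x)=\max_{\pi\in\mathcal F}v_\pi(x),\qquad \pi(x)=\mathrm{Oracle}(\bar\mu+\Gamma x).$$

The loss of a finite action set $\mathcal A\subset\mathcal F$ and the benchmark are

$$\mathrm{Loss}(\mathcal A)=\mathbb E\Big[f(\xi)-\max_{\pi\in\mathcal A}v_\pi(\xi)\Big],\qquad \mathrm{OPT}_K=\min_{1\le|\mathcal A|\le K}\mathrm{Loss}(\mathcal A).$$

A player restricted to any fixed $K$ actions loses at least $\mathrm{OPT}_K$ in expectation, even with unlimited pulls. Let $D=\max_{\pi,\pi'\in\mathcal F}\|\Gamma^\top(\pi-\pi')\|$. For a Gaussian prior, this is the largest standard deviation of a gap between two actions.

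A *procedure* knows the prior, sees $\mathcal F$ only through the oracle, and returns some of the oracle's answers. It may be randomized and may query any vectors in $\mathbb R^d$. It is *non-adaptive* if it fixes all queries in advance. For $\varepsilon>0$ and $\eta\in(0,1]$, it is *$(K,\varepsilon,\eta)$-competitive* if, for every $\mathcal F$ and every oracle,

$$\mathbb E\,\mathrm{Loss}(\mathcal A)\le(1+\varepsilon)\,\mathrm{OPT}_K+\eta D. \tag{1}$$

The term $\eta D$ allows a procedure to miss actions that are optimal with negligible probability. Our goal is to achieve (1) with few oracle calls.

## 3 The Scenario Selection Strategy

### 3.1 Limitation of Sampling from the Prior

Suppose we choose between a safe route with a known reward and a risky route with many junctions. In almost every scenario, the risky route wins slightly because its turns are tailored to that scenario. Those turns are worthless under an independent reward vector, so the safe route is the one we should have kept. Adding one more binary decision defeats the solution at the prior mean as well.

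**Proposition 3.1.** *Let the prior noise be standard Gaussian or uniform on the cube. For every $\kappa\in(0,1/20]$ and all large $k$, there is an instance with $d=k+2$, $D\le3k$ and $\mathrm{OPT}_2\le\kappa k+\sqrt k$ with the following property. If $x^1,\dots,x^N$ are independent copies of $\xi$ and $N\le\frac12e^{\kappa^2k/2}$, then*

$$\mathbb E\,\mathrm{Loss}\big(\{\pi(0),\pi(x^1),\dots,\pi(x^N)\}\big)\ge k/24 .$$

Appendix A contains the proof. For any fixed $\varepsilon$, however large, sampling from the prior therefore needs $e^{\Omega(d)}$ scenarios to be $(2,\varepsilon,0.01)$-competitive.

### 3.2 Shrinkage and the Scenario Selection Strategy

The best $K$ actions divide $\mathbb R^n$ into $K$ cells, and the ideal query for a cell is its centroid $m$. A draw $x$ from the cell may overfit, but we will show that $\sigma x+(1-\sigma)m$ loses only a factor $1/(1-\sigma)$ on average.

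We know neither the cell nor $m$. However, under a Gaussian prior, a cell of probability $p$ has $\|m\|^2\le2\log(1/p)$ in any dimension. A shrunken draw $\sigma\xi$ therefore imitates the shift by $(1-\sigma)m$ with probability polynomial in $p$.

To make this precise, set

$$\sigma=\frac{\varepsilon}{1+\varepsilon},\qquad \tau=\frac{\eta}{30K\log(3K/\eta)},\qquad \ell=\log\frac1\tau . \tag{2}$$

Then $1\le\ell\le4\log(3K/\eta)$, so $7K\tau\ell\le\eta$. We call a distribution $Q$ on $\mathbb R^n$ *$\lambda$-hitting* if

$$Q\big(\sigma H+(1-\sigma)(m+\tau\mathbb B)\big)\ge\lambda \tag{3}$$

for every closed convex $H$ with $\Pr[\xi\in H]\ge\tau$ and every $m=\mathbb E[\xi\mid E]$ with $\Pr[E]\ge\tau$. This property does not involve $\mathcal F$.

**Proposition 3.2.** *Assume one of (P1)–(P4), and let $Q$ be $\lambda$-hitting. Draw $y^1,\dots,y^N$ independently from $Q$, with $N\ge\ell/\lambda$, and let $\mathcal A=\{\pi(0),\pi(y^1),\dots,\pi(y^N)\}$. Then*

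$$\mathbb E\min_{\mathcal B\subset\mathcal A,\ 1\le|\mathcal B|\le K}\mathrm{Loss}(\mathcal B)\le(1+\varepsilon)\,\mathrm{OPT}_K+\eta D .$$

The proof is in Appendix B. In particular, $\mathcal A$ satisfies (1).

## 4 CombShrink Algorithm and Theoretical Analysis

### 4.1 CombShrink Algorithm

> **Algorithm 1: CombShrink**
>
> **Input:** $K,\varepsilon,\eta$, the prior, and a $\lambda$-hitting distribution $Q$.
>
> 1. Compute $\sigma,\tau,\ell$ from (2), and set $N=\lceil\ell/\lambda\rceil$.
> 2. Set $\mathcal A\leftarrow\{\mathrm{Oracle}(\bar\mu)\}$.
> 3. Repeat $N$ times: draw $y\sim Q$ and add $\mathrm{Oracle}(\bar\mu+\Gamma y)$ to $\mathcal A$.
> 4. Return $\mathcal A$.

The algorithm is non-adaptive. Under (P1), Step 3 will simply draw $\mu'$ from the prior and solve the scenario $\bar\mu+\sigma(\mu'-\bar\mu)$.

### 4.2 Accuracy and the Oracle Complexity

We begin with the main theorem.

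**Theorem 4.1.** *Under (P1), the law of $\sigma\xi$ is $\tau^\gamma$-hitting with $\gamma=\big(1+\frac1{\varepsilon\rho}\big)^2$. In particular, for every Gaussian prior in any dimension, CombShrink is $(K,\varepsilon,\eta)$-competitive with*

$$N+1=(K/\eta)^{(1+1/\varepsilon)^2+o(1)}$$

*oracle calls, where $\varepsilon$ is fixed and $K/\eta\to\infty$.*

Large $\varepsilon$ is also useful. For a Gaussian prior, $\varepsilon=\ell$ gives a logarithmic approximation factor with $N\le\lceil e^3\ell/\tau\rceil$, which is nearly linear in $K/\eta$.

The sharp edges of a uniform prior make shifts expensive. We smooth them by averaging, and occasionally leave a coordinate unshrunk.

**Theorem 4.2.** *Under (P2), let $Q$ have independent coordinates. With probability $1-1/n$, a coordinate is $\sigma$ times the average of three independent uniform variables on $[-1,1]$. Otherwise, it is uniform on $[-1,1]$. Then $Q$ is $\tau^\gamma$-hitting with*

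$$\gamma=125(1+\varepsilon^{-2})\log(3n/\sigma).$$

*Hence, for fixed $\varepsilon,\eta$ and $K,d\ge2$, CombShrink is $(K,\varepsilon,\eta)$-competitive with $K^{O(\log d)}$ calls.*

For the two general classes, a narrow Gaussian suffices.

**Theorem 4.3.** *Let $\varepsilon\le1$. For an explicit $\theta$, given in Appendix E, the law of $\sigma\theta G$ is $\lambda$-hitting with*

$$\log\frac1\lambda\le\frac{C}{b^2\varepsilon^2}\log^3\frac{2n}\tau\ \ \text{under (P3)},\qquad \log\frac1\lambda\le\frac{C}{\varepsilon^2}\log^6\frac{2n}\tau\ \ \text{under (P4)}.$$

Appendices C–E prove these theorems. The action set can then be reduced to nearly the benchmark size (Appendix F).

**Corollary 4.4.** *Under (P1)–(P3), the output of CombShrink can be pruned to at most $\lceil K\ell\rceil+1$ actions with expected loss at most $(1+\varepsilon)\mathrm{OPT}_K+3\eta D$. Given draws from the prior, pruning takes time polynomial in $d,N,K,1/\eta$ and makes no oracle calls.*

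Any enumerative identification algorithm can be run on the pruned set. A union bound over its actions costs only $\log K+O(\log\ell)$.

Next, we give lower bounds. They hold even for $\eta=1$, and even if the procedure keeps every answer.

**Theorem 4.5.** *Fix $\varepsilon,\gamma>0$, and let $\mu=(1,\xi)$ with $\xi$ standard Gaussian in $\mathbb R^K$. The following hold for all large $K$.*

*(i) If $\gamma<(1+1/\varepsilon)^2$, no non-adaptive procedure with at most $K^\gamma$ calls is $(K,\varepsilon,1)$-competitive.*

*(ii) If $\gamma<(1+1/\varepsilon)^2-1$, the same is true for adaptive procedures.*

**Theorem 4.6.** *Let $\mu$ be uniform on $[-1,1]^d$. For every $\varepsilon>0$, there is $c>0$ such that, for all large $d$ and $K$ with $\log K\le d^{1/4}$, no adaptive procedure with at most $K^{c\log d}$ calls is $(K,\varepsilon,1)$-competitive.*

The proofs are in Appendices G and H. They hide actions behind a visible set, an idea familiar from oracle lower bounds for the diameter of a convex body (Brieden et al., 2001).

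### 4.3 Comparison with Existing Works

The construction of Nakamura and Sugiyama (2023a) uses no shrinkage. Proposition 3.1 shows that shrinking can save exponentially many calls. Theorem 4.6 shows that their uniform prior admits no polynomial construction for general feasible sets. Adding independent Gaussian uncertainty of comparable scale gives a prior in (P1), for which one exists.

Drygala et al. (2024) return exactly $K$ actions, but they use matroid structure and approximate the expected reward. Such a guarantee does not control the loss when the best portfolio is nearly perfect. Their result and ours are not comparable.

The sampling approach to clustering needs the mean of a few points of a cluster to be a good center. This holds for divergences comparable to a squared distance (Ackermann et al., 2010). Our divergence $f(x)-v_{\pi(y)}(x)$ comes from an arbitrary support function, which may be piecewise linear, so no such comparison is available. To our knowledge, Theorem 4.1 is the first dimension-free guarantee of the form (1) for arbitrary feasible sets.

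## 5 Conclusion

We determined how many scenarios are needed to build a competitive action set. Under Gaussian priors, shrinking toward the mean attains the optimal non-adaptive exponent $(1+1/\varepsilon)^2$. Under uniform priors, the optimal exponent has order $\log d$. The exact adaptive Gaussian exponent and the right logarithmic powers in Theorem 4.3 remain open. We have not evaluated the algorithm numerically.

## References

- Ackermann, M. R., Blömer, J., and Sohler, C. (2010). Clustering for metric and nonmetric distance measures. *ACM Trans. Algorithms*.
- Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
- Banerjee, A., Merugu, S., Dhillon, I. S., and Ghosh, J. (2005). Clustering with Bregman divergences. *JMLR*.
- Bizeul, P. and Klartag, B. (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint.
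- Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., and Simonovits, M. (2001). Deterministic and randomized polynomial-time approximation of radii. *Mathematika*.
- Buchheim, C. and Pruente, J. (2019). K-adaptability in stochastic combinatorial optimization under objective uncertainty. *European J. Oper. Res.*
- Chen, S., Lin, T., King, I., Lyu, M. R., and Chen, W. (2014). Combinatorial pure exploration of multi-armed bandits. *NeurIPS*.
- Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*. Wiley.
- Drygala, M., Lattanzi, S., Maggiori, A., Stouras, M., Svensson, O., and Vassilvitskii, S. (2024). Data-driven solution portfolios. arXiv:2412.00717.
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*.
- Eldan, R. and Lehec, J. (2014). Bounding the norm of a log-concave vector via thin-shell estimates. In *Geometric Aspects of Functional Analysis*.
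- Fiez, T., Jain, L., Jamieson, K., and Ratliff, L. (2019). Sequential experimental design for transductive linear bandits. *NeurIPS*.
- Gromov, M. and Milman, V. D. (1983). A topological application of the isoperimetric inequality. *Amer. J. Math.*
- Inaba, M., Katoh, N., and Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*.
- Katz-Samuels, J., Jain, L., Karnin, Z., and Jamieson, K. (2020). An empirical process approach to the union bound. *NeurIPS*.
- Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*.
- Nakamura, S. and Sugiyama, M. (2023a). A fast algorithm for the real-valued combinatorial pure exploration of multi-armed bandit. arXiv:2306.09202.
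- Nakamura, S. and Sugiyama, M. (2023b). Thompson sampling for real-valued combinatorial pure exploration of multi-armed bandit. arXiv:2308.10238.
- Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions I. *Math. Programming*.
- Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*.

## A Proof of Proposition 3.1

Let $\mu=(1,\xi_0,\xi')$ with $\xi'\in\mathbb R^k$, and let $b=\mathbb E|\xi_0|\ge1/2$. The *safe* actions are $((b-\kappa)k,\pm k,0)$. The *risky* actions are $(0,\pm k,w)$ with $w\in\{-1,1\}^k$. Then $D\le3k$ and

$$f(\xi)=k|\xi_0|+\max\{(b-\kappa)k,\|\xi'\|_1\}.$$

The two safe actions together have loss $\mathbb E(\|\xi'\|_1-(b-\kappa)k)_+\le\kappa k+\sqrt k$.

The variables $|\xi'_s|$ are nonnegative with second moment at most one. Hence

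$$\Pr[\|\xi'\|_1\le(b-\kappa)k]\le e^{-\kappa^2k/2}.$$

With probability at least $1/2$, all $N$ scenarios therefore return risky actions. Condition on such answers $w^1,\dots,w^N$. The action $\pi(0)$ is safe, and by symmetry we may assume its sign is $+$.

For large $k$, with probability at least $3/8-e^{-k/800}-Ne^{-k/50}\ge1/3$, we have

$$\xi_0\le-1/4,\qquad \|\xi'\|_1\ge0.45k,\qquad \max_j(w^j)^\top\xi'\le0.2k .$$

On this event, $\pi(0)$ falls short of $f(\xi)$ by at least $k/2$, and every risky answer by at least $k/4$. The expected loss is at least $\frac12\cdot\frac13\cdot\frac k4$. ∎

## B Proof of Proposition 3.2

**Centroids.** Let $m=\mathbb E[\xi\mid E]$ and $p=\Pr[E]$. If $\xi$ is sub-Gaussian, Jensen's inequality gives $e^{\|m\|^2}\le\mathbb E[e^{m^\top\xi}\mid E]\le e^{\|m\|^2/2}/p$. Thus

$$\|m\|^2\le2\log(1/p). \tag{4}$$

Under (P4), $\Pr[w^\top\xi>t]\le e^{1-t}$ for unit vectors $w$ (Lovász and Vempala, 2007). Integrating $\min\{1,e^{1-t}/p\}$ over $t\ge0$ gives

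$$\|m\|\le2+\log(1/p). \tag{5}$$

Since (4) implies (5), the latter holds in all four classes.

**Cells.** Take an optimal set of at most $K$ actions $\pi^i$. Partition $\mathbb R^n$ into cells $C_i$ on which $\pi^i$ is the best of them, and discard null cells. Let $p_i$ and $m_i$ be the probability and centroid of $C_i$. Put

$$r_i=\mathbb E[f(\xi)\mid\xi\in C_i]-f(m_i),\qquad e_i(\pi)=f(m_i)-v_\pi(m_i).$$

Both are nonnegative. Since $v_\pi$ is affine, using $\pi$ on $C_i$ has conditional loss $r_i+e_i(\pi)$. In particular, $\sum_ip_ir_i\le\mathrm{OPT}_K$.

Let $e_i^*=\min_{\pi\in\mathcal A}e_i(\pi)$, and let $\mathcal B$ contain one minimizer for each $i$. Then $\mathrm{Loss}(\mathcal B)\le\sum_ip_i(r_i+e_i^*)$. As $7K\tau\ell\le\eta$, it suffices to prove

$$p_i\,\mathbb Ee_i^*\le\varepsilon p_ir_i+7D\tau\ell . \tag{6}$$

**Small cells.** The affine function $v_{\pi(m_i)}-v_{\pi(0)}$ is $D$-Lipschitz and nonpositive at $0$. Hence, by (5),

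$$e_i(\pi(0))\le D\|m_i\|\le D\big(2+\log(1/p_i)\big).$$

The function $p(2+\log(1/p))$ increases on $(0,1]$. If $p_i\le\tau$, we get $p_ie_i^*\le3D\tau\ell$, and (6) holds.

**Large cells.** Suppose $p_i>\tau$, so that $e_i(\pi(0))\le3D\ell$. Let $u=\tau/p_i$. The function $g=f-v_{\pi(m_i)}$ is convex and nonnegative, and its conditional mean on $C_i$ is $r_i$. By Markov's inequality, the closed convex set $H=\{g\le r_i/(1-u)\}$ has probability at least $up_i=\tau$.

Take $y=\sigma x+(1-\sigma)(m_i+z)$ with $x\in H$ and $\|z\|\le\tau$. The affine function $w=v_{\pi(y)}-v_{\pi(m_i)}$ satisfies $w(y)\ge0$, $w\le g$, and $w(m_i)=-e_i(\pi(y))$. Therefore

$$0\le\sigma w(x)+(1-\sigma)w(m_i+z)\le\sigma g(x)+(1-\sigma)\big(D\tau-e_i(\pi(y))\big).$$

Since $\sigma/(1-\sigma)=\varepsilon$, this gives $e_i(\pi(y))\le\varepsilon r_i/(1-u)+D\tau$. If some $y^j$ has this form, then

$$e_i^*\le(1-u)\,e_i(\pi(y^j))+u\,e_i(\pi(0))\le\varepsilon r_i+D\tau+3uD\ell .$$

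By (3), the probability that no $y^j$ has this form is at most $e^{-\lambda N}\le\tau$. In that case $e_i^*\le3D\ell$. Thus

$$p_i\,\mathbb Ee_i^*\le\varepsilon p_ir_i+D\tau+3D\tau\ell+3D\tau\ell,$$

which proves (6). ∎

## C Proof of Theorem 4.1

We use a standard consequence of the Cameron–Martin formula.

**Lemma C.1.** *Let $X=\rho G+W$ with $W$ independent of $G$, and suppose $\Pr[X\in E]\ge e^{-q}$. Then, for every $a\in\mathbb R^n$,*

$$\Pr[X\in E+a]\ge\exp\Big(-\Big(\sqrt q+\frac{\|a\|}{\sqrt2\rho}\Big)^2\Big).$$

*Proof.* With $h=a/\rho$, a change of variables gives

$$\Pr[X-a\in E]=\mathbb E\big[\mathbf 1\{X\in E\}\,e^{-h^\top G-\|h\|^2/2}\big].$$

By (4) applied to $G$, we have $\|\mathbb E[G\mid X\in E]\|\le\sqrt{2q}$. Jensen's inequality bounds the right side below by $\exp(-q-\|h\|\sqrt{2q}-\|h\|^2/2)$. ∎

Now let $H$ and $m$ be as in (3). The event $\sigma\xi\in\sigma H+(1-\sigma)m$ is the event $\xi\in H+m/\varepsilon$. Apply the lemma with $q=\ell$, using $\|m\|\le\sqrt{2\ell}$ from (4). The probability is at least $\exp(-\ell(1+\frac1{\varepsilon\rho})^2)=\tau^\gamma$. Proposition 3.2 gives the remaining claim. ∎

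## D Proof of Theorem 4.2

Let $\bar\xi$ be the average of three independent copies of $\xi$, and let $g$ be the density of $\sigma\bar\xi_1$. Each coordinate of $Q$ has density $q=(1-\frac1n)g+\frac1{2n}$ on $[-1,1]$.

Fix $H$ and $m$ as in (3), and put $E=\sigma H+(1-\sigma)m$. Let $P'$ be the law of $\sigma\bar\xi+(1-\sigma)m$. Convexity of $H$ gives $P'(E)\ge\tau^3$. The coordinates of $P'$ are independent, with densities $g_s=g(\cdot-(1-\sigma)m_s)$ supported in $[-1,1]$.

**Hellinger distances.** The sum of three uniform variables on $[-\frac12,\frac12]$ has density $\omega(x)=\frac34-x^2$ for $|x|\le\frac12$, and $\omega(x)=\frac12(\frac32-|x|)^2$ for $\frac12\le|x|\le\frac32$. On its support, $(\omega')^2\le2\omega$. Rescaling by $2\sigma/3$ gives

$$g\le\frac9{8\sigma},\qquad\int\big((\sqrt g)'\big)^2\le\frac{27}{8\sigma^2}.$$

Hence $\int(\sqrt{g_s}-\sqrt g)^2\le\frac{27}8m_s^2/\varepsilon^2$. Also, $\int(\sqrt g-\sqrt q)^2\le\int|g-q|\le2/n$. Let $h_s=\int(\sqrt{g_s}-\sqrt q)^2$. By (4),

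$$\sum_sh_s\le\frac{27\|m\|^2}{4\varepsilon^2}+4\le\frac{27\ell}{2\varepsilon^2}+4 .$$

**Change of measure.** Let $L=\log(3n/\sigma)>1$, so that $g_s/q\le e^L$. For $0\le x\le e^L$,

$$x^{1+1/L}-x-(x-1)/L\le9(\sqrt x-1)^2 .$$

Indeed, for $x\le4$, the inequality $x^{1/L}\le1+(x-1)/L$ bounds the left side by $(x-1)^2$. For $x\ge4$, the left side is at most $(e-1)x$, and $x\le4(\sqrt x-1)^2$.

Substituting $x=g_s/q$ and integrating against $q$ gives $\int(g_s/q)^{1+1/L}q\le1+9h_s$. Hölder's inequality now yields

$$P'(E)^{1+1/L}\le Q(E)^{1/L}\exp\Big(9\sum_sh_s\Big).$$

Therefore

$$\log\frac1{Q(E)}\le3(L+1)\ell+L\Big(\frac{122\,\ell}{\varepsilon^2}+36\Big)\le125(1+\varepsilon^{-2})L\ell .\qquad∎$$

## E Proof of Theorem 4.3

**Lemma E.1.** *Let $\varepsilon\le1$ and $0<\theta\le1\le R$. Suppose that:*

*(a) $\mathbb E\phi(2\theta G)\le\mathbb E\phi(\xi)+1$ for every convex 1-Lipschitz $\phi$;*

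*(b) $\mathbb E\,\mathrm{dist}(\xi,H)\le R$ and $\|m\|\le R$ for all $H,m$ in (3).*

*Then the law of $\sigma\theta G$ is $\lambda$-hitting with $\log(1/\lambda)\le CR^2\theta^{-2}(\varepsilon^{-2}+\log(R/\tau))$.*

*Proof.* Let $H'=H/\theta$ and $h=\frac12\mathrm{dist}(\cdot,H')^2$. This function is convex, its gradient is $x-\mathrm{proj}_{H'}(x)$, and $0\preceq\nabla^2h\preceq I$ almost everywhere.

By (a) and (b), $\mathrm{dist}(2G,H')$ has mean at most $2R/\theta$. Its variance is at most $4$ by the Gaussian Poincaré inequality. Thus $\mathbb Eh(2G)\le\Lambda:=4R^2/\theta^2$. Jensen's inequality gives $h(0)\le\mathbb Eh(G)\le\Lambda$. Integration by parts and convexity give

$$\mathbb E\,\mathrm{tr}\nabla^2h(G)=\mathbb E\,G^\top\nabla h(G)\le\mathbb E[h(2G)-h(G)]\le\Lambda .$$

So $E_0=\{h\le4\Lambda,\ \mathrm{tr}\nabla^2h\le4\Lambda\}$ has Gaussian measure at least $1/2$.

Let $\delta=\tau/(6R)$ and $T(x)=x-(1-\delta)\nabla h(x)$. This map is Lipschitz and strongly monotone, hence injective. It has three further properties.

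- On $E_0$, $\mathrm{dist}(T(x),H')\le\delta\sqrt{8\Lambda}\le\tau/\theta$.
- On $E_0$, $\det\nabla T\ge\delta^{4\Lambda}$, because $1-(1-\delta)t\ge\delta^t$ for $t\in[0,1]$.
- Everywhere, $\|T(x)\|^2\le\|x\|^2+2h(0)$, because $x^\top\nabla h(x)\ge h(x)-h(0)$ and $\|\nabla h\|^2=2h$.

Changing variables gives

$$\Pr[\theta G\in H+\tau\mathbb B]\ge\Pr[G\in T(E_0)]\ge\tfrac12\delta^{4\Lambda}e^{-\Lambda}=:e^{-q}.$$

By Lemma C.1, $\Pr[\theta G\in H+\tau\mathbb B+m/\varepsilon]\ge\exp(-2q-R^2/(\varepsilon\theta)^2)$. Since $\sigma\le1-\sigma$, this event places $\sigma\theta G$ in the set in (3). ∎

It remains to verify (a) and (b). The bounds on $\|m\|$ follow from (4) and (5).

**Class (P3).** The convex distance inequality (Talagrand, 1995) gives $\mathbb E\exp(\mathrm{dist}(\xi,H)^2/16)\le1/\Pr[\xi\in H]$. Hence (b) holds with $R=4\sqrt\ell$.

The two conditional means of $\xi_s$ given $\mathbf 1\{\xi_s>0\}$ have opposite signs and magnitudes at least $b/2$. Replacing $\xi_s$ by an independent centered variable in $[-b/2,b/2]$ therefore cannot increase the mean of a convex function. Take $\theta=b/\sqrt{32\log(2n)}$, and replace each $\xi_s$ by $2\theta G_s$ clipped to that interval. The expected $\ell_1$ clipping error is at most $2\theta n\,e^{-b^2/(32\theta^2)}\le1$. This proves (a).

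**Class (P4).** Klartag (2023) proved that every log-concave law on $\mathbb R^n$ with covariance $A$ satisfies

$$\mathrm{Var}\,\phi\le\psi^2\|A\|\,\mathbb E\|\nabla\phi\|^2,\qquad\psi^2=C\log(2n). \tag{7}$$

This implies $\Pr[|\phi(\xi)-\mathbb E\phi(\xi)|\ge t]\le Ce^{-t/(C\psi)}$ for 1-Lipschitz $\phi$ (Gromov and Milman, 1983). Taking $\phi=\mathrm{dist}(\cdot,H)$ and $t=\mathbb E\phi(\xi)$ gives (b) with $R=C\psi\ell$.

For (a), we follow the approach of Eldan and Lehec (2014) and Bizeul and Klartag (2025). Stochastic localization (Eldan, 2013) provides a filtration and a Brownian motion $B_t$ for which the conditional law of $\xi$ remains log-concave. Its mean $a_t$ and covariance $A_t$ satisfy $a_0=0$, $A_0=I$, and

$$da_t=A_t\,dB_t,\qquad dA_t=\sum_sU_s\,dB_{s,t}-A_t^2\,dt,$$

where $U_s=\mathbb E_t[X_sXX^\top]$ and $X=\xi-a_t$.

For a unit vector $w$, let $M=\mathbb E_t[(w^\top X)XX^\top]$. Cauchy–Schwarz and (7) give

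$$\sum_s\|U_sw\|^2=\|M\|_F^2=\mathbb E_t[(w^\top X)X^\top MX]\le2\psi\|A_t\|^{3/2}\|M\|_F .$$

Thus $\sum_sU_s^2\preceq14\psi^2I$ until the first time $S$ at which $\|A_t-I\|=1/2$.

If $S\le t_0\le1/9$, the martingale part of $A_t$ must reach norm $1/4$ by time $t_0$. The matrix Freedman inequality for continuous martingales bounds this probability by $2n\exp(-1/(448\psi^2t_0))$. This is at most $1/n$ for $t_0=1/(C\log^2(2n))$.

Let $\tilde A_t=A_t$ before $S$ and $\tilde A_t=I$ afterward, and put $\tilde a_t=\int_0^t\tilde A\,dB$. Then $\mathbb E\|\tilde a_{t_0}-a_{S\wedge t_0}\|^2\le nt_0\Pr[S\le t_0]\le1$. Jensen's inequality gives $\mathbb E\phi(\tilde a_{t_0})\le\mathbb E\phi(\xi)+1$.

Finally, $u(t,x)=\mathbb E\phi(x+\frac12\sqrt{t_0-t}\,G)$ is convex in $x$. By Itô's formula, $u(t,\tilde a_t)$ has drift $\frac12\mathrm{tr}((\tilde A_t^2-\frac14I)\nabla^2u)\ge0$. Hence $\mathbb E\phi(\frac12\sqrt{t_0}G)\le\mathbb E\phi(\tilde a_{t_0})$, and (a) holds with $\theta=\sqrt{t_0}/4$.

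Substituting the two pairs $(R,\theta)$ into Lemma E.1 proves the theorem. ∎

## F Proof of Corollary 4.4

Condition on $\mathcal A$. For $\mathcal B\subset\mathcal A$, define

$$X_{\mathcal B}=\max_{\pi\in\mathcal B\cup\{\pi(0)\}}(v_\pi-v_{\pi(0)})(\xi),\qquad F(\mathcal B)=\mathbb EX_{\mathcal B}.$$

Each $v_\pi-v_{\pi(0)}$ is affine, $D$-Lipschitz, and nonpositive at $0$. Therefore $0\le F(\mathcal B)\le D\sqrt{2\log(|\mathcal B|+1)}$, and $X_{\mathcal B}$ has sub-Gaussian norm at most $CD\sqrt{\log(N+2)}$.

Let $k=\lceil K\ell\rceil$, and let $\hat F$ be the empirical version of $F$ from $\lceil Ck\log^2(N+2)/\eta^2\rceil$ prior draws. There are at most $(N+2)^k$ subsets of size at most $k$. So $\Delta=\max_{|\mathcal B|\le k}|\hat F(\mathcal B)-F(\mathcal B)|$ satisfies $\mathbb E\Delta\le\eta D/2$.

The function $\hat F$ is monotone and submodular. After at most $k$ greedy additions, we obtain $\hat{\mathcal B}$ with $\hat F(\hat{\mathcal B})\ge(1-e^{-k/K})\hat F(\mathcal B)$ for all $|\mathcal B|\le K$ (Nemhauser et al., 1978). Hence

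$$F(\hat{\mathcal B})\ge(1-\tau)F(\mathcal B)-2\Delta\ge F(\mathcal B)-\eta D-2\Delta .$$

Return $\hat{\mathcal B}\cup\{\pi(0)\}$ and apply Proposition 3.2. ∎

## G Proof of Theorem 4.5

Let $n=K$ and $z=\sqrt{2\log K}$, and let $u_1,\dots,u_K$ be a uniformly random orthonormal basis. We show that (1) fails on average over the basis, so it fails for some fixed basis.

Given the basis, $Z=\max_iu_i^\top\xi$ is a maximum of $K$ independent standard normals. Thus $\mathrm{Var}\,Z\le1$, and both $Z/z$ and $\|\xi\|/\sqrt n$ tend to $1$ in $L^1$. We also use the spherical cap bound (Ball, 1997): for a fixed unit vector $w$ and $t\ge0$,

$$\Pr[u_i^\top w\ge t]\le e^{-nt^2/2}. \tag{8}$$

Note that $1+\varepsilon=1/(1-\sigma)$ and $(1+1/\varepsilon)^2=\sigma^{-2}$. In each part, it suffices to find $s\in(\sigma,1)$ such that

$$\mathrm{OPT}_K\le(1-s+o(1))\sqrt n,\qquad D=o(\sqrt n),\qquad\mathbb E\,\mathrm{Loss}(\mathcal A)\ge(1-o(1))\sqrt n . \tag{9}$$

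**Part (i).** Choose $s\in(\sigma,1)$ and $\zeta,\beta\in(0,1)$ with $\gamma+2\beta\le\zeta^2/s^2$. Let $M=\sqrt{n/z}$ and $\mathcal F=\mathcal F_1+\mathcal F_2$, where

$$\mathcal F_1=\{0\}\cup\{(-s\sqrt n,w):\|w\|=1\},\qquad\mathcal F_2=\{0\}\cup\{M(-\zeta z,u_i):i\le K\}.$$

The oracle optimizes the two parts separately and prefers $0$ in ties. We have $D\le2+2M=o(\sqrt n)$ and

$$f(\xi)=(\|\xi\|-s\sqrt n)_++M(Z-\zeta z)_+ .$$

The $K$ nonzero elements of $\mathcal F_2$ have loss $\mathbb E(\|\xi\|-s\sqrt n)_++M\,\mathbb E(\zeta z-Z)_+$. For large $K$, $\mathbb EZ\ge\zeta z$, so the second term is at most $M$. This proves the first claim of (9).

Call $i$ *found* if some answer has first part $0$ and second part $M(-\zeta z,u_i)$. A query $(y_0,y)$ with this answer must satisfy $\|y\|\le s\sqrt n\,y_0$ and $u_i^\top y>\zeta zy_0$. Hence $y\ne0$ and $u_i^\top y/\|y\|\ge\zeta z/(s\sqrt n)$.

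The queries are independent of the basis. By (8), the expected number of found indices is at most $K^{1+\gamma-\zeta^2/s^2}\le K^{1-2\beta}$. With probability tending to one, at most $K^{1-\beta}$ are found.

Since $\xi$ is independent of the answers, the following also hold with probability tending to one:

- $u_i^\top\xi\le\sqrt{1-\beta/2}\,z$ for all found $i$;
- $w^\top\xi\le n^{1/4}$ for every unit vector $w$ appearing in an answer's first part;
- $Z\ge(1-o(1))z$ and $\|\xi\|\ge(1-o(1))\sqrt n$.

An answer with first part $0$ then falls short of $f(\xi)$ by at least

$$M\big(Z-\max\{\zeta,\sqrt{1-\beta/2}\}\,z\big)=\Omega(\sqrt{nz}),$$

which exceeds $\sqrt n$ for large $K$. Every other answer falls short by at least $\|\xi\|-n^{1/4}$. This proves (9).

**Part (ii).** Choose $s\in(\sigma,1)$ with $\gamma<s^{-2}-1$. Put $a=s\sqrt n/z$ and

$$\mathcal F=\{0\}\times\big(\mathbb B\cup\{au_1,\dots,au_K\}\big).$$

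The oracle prefers the ball in ties. For large $K$, we have $D\le2a=o(\sqrt n)$ and $\mathrm{OPT}_K\le\mathbb E(\|\xi\|-aZ)_+=(1-s+o(1))\sqrt n$.

Run the procedure against the ball alone. The resulting queries $(y_0,y)$ are independent of the basis. By (8), the probability that $au_i^\top y>\|y\|$ for some query and some $i$ is at most $K^{\gamma+1-1/s^2}\to0$. Outside this event, the run against $\mathcal F$ is identical. All answers then lie in the ball, and their loss is at least $\mathbb E\|\xi\|-\sqrt{2\gamma\log K}$. This proves (9). ∎

## H Proof of Theorem 4.6

Set $\Lambda=4(1+\varepsilon)$ and

$$k=\Big\lfloor\frac{\log K}{2\log(4\Lambda)}\Big\rfloor,\qquad j=\Big\lfloor\frac k{4\Lambda}\Big\rfloor,\qquad t=\lfloor\sqrt d\rfloor,\qquad c=\frac1{64\Lambda\log(4\Lambda)} .$$

Limits below are taken as $d,K\to\infty$. Let $S_1,\dots,S_K$ be independent uniformly random $k$-subsets of $[d]$. The feasible set consists of

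$$\mathcal F_0=\Big\{\frac{\mathbf 1_T}t:|T|\le t\Big\}\cup\Big\{\frac{\Lambda\mathbf 1_J}k:|J|\le j\Big\}\qquad\text{and}\qquad\pi^i=\frac\Lambda{\Lambda+1}\cdot\frac{\mathbf 1_{S_i}}k\quad(i\le K).$$

The oracle prefers $\mathcal F_0$ in ties and uses a fixed rule within it. All these vectors have norm $o(1)$, so $D=o(1)$.

**The actions $\pi^i$ are good.** On the cube, $f\le1$. With probability tending to one, at least $d/(3\Lambda)$ coordinates of $\mu$ exceed $1-1/\Lambda$. Given such $\mu$, each $S_i$ lies among those coordinates with probability at least $(4\Lambda)^{-k}\ge K^{-1/2}$. Thus, with probability tending to one, some $\pi^i$ has reward at least $(\Lambda-1)/(\Lambda+1)$. The shortfall never exceeds $2$, so averaging over the $S_i$ gives

$$\mathbb E[(1+\varepsilon)\mathrm{OPT}_K+D]\le\frac{2(1+\varepsilon)}{\Lambda+1}+o(1)\le\frac12+o(1).$$

**They are hidden.** For a query $y$, let $T(y)$ index its $t$ largest coordinates, and let $\phi=\max_{\pi\in\mathcal F_0}y^\top\pi\ge0$. Each coordinate outside $T(y)$ is at most $\phi$. If $|S_i\cap T(y)|\le j$, the coordinates in this intersection sum to at most $k\phi/\Lambda$. In that case,

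$$y^\top\pi^i\le\frac\Lambda{\Lambda+1}\Big(1+\frac1\Lambda\Big)\phi=\phi,$$

so the oracle does not return $\pi^i$. For fixed $y$ and large $K$,

$$\Pr[|S_i\cap T(y)|>j]\le\binom k{j+1}\Big(\frac td\Big)^{j+1}\le2^kd^{-k/(8\Lambda)}\le K^{1-2c\log d}.$$

Run a procedure with $N\le K^{c\log d}$ calls against $\mathcal F_0$ alone. By a union bound, its run against the full feasible set is identical except with probability $K^{2-c\log d}\to0$.

**The remaining actions are poor.** Every $\Lambda\mathbf 1_J/k$ has reward at most $1/4$, and every $\mathbf 1_T/t$ has norm at most $t^{-1/2}$. The best of any $N$ actions in $\mathcal F_0$ therefore has expected reward at most

$$\frac14+\sqrt{\frac{2\log(N+1)}t}=\frac14+o(1),$$

where we used $\log K\le d^{1/4}$. Meanwhile, the $t$ largest coordinates of $\mu$ have expected average $1-o(1)$, so $\mathbb Ef(\xi)=1-o(1)$.

The expected loss is thus at least $3/4-o(1)$, which exceeds $1/2+o(1)$. Inequality (1) fails for some fixed $S_1,\dots,S_K$. ∎
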